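\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\P{\mathbb{P}}
\def\sT{\mathcal{T}}
\def\sX{\mathcal{X}}
\def\sC{\mathcal{C}}
\newcommand{\pos}{\mathbin{\oplus}}
\newcommand{\nega}{\mathbin{\ominus}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The resolution of Hi-C data for nested topological domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hi-C experiments count spatial contacts between positions on a chromosome. The counts reveal topologically associating domains (TADs), intervals of enriched contact that are nested in one another. Existing recovery guarantees treat long, unnested domains on a constant background, whereas real counts also carry an unknown bias at every position and an unknown decay with distance. We determine how many reads are needed to find a TAD when nesting, biases and decay are all present. Suppose there are $n$ bins and the background count $f(d)$ at distance $d$ decays no faster than $d^{-\kappa}$, where $\kappa<2$. We prove that a TAD of length $\ell\le n^{1-\epsilon}$ and fixed fold enrichment, away from the chromosome ends, can be located to within $w\le \ell/4$ bins once $\sum_{d\le\ell}\min(d,w)f(d)$ exceeds a constant multiple of $\log n$. Below a smaller multiple no method can guarantee this. The result holds for each TAD separately, whatever the number, depth, spacing and strength of the others. It is attained by an algorithm that runs in nearly linear time in the size of the matrix, controls false calls in finite samples, and gives simultaneous confidence intervals for the enrichment of all intervals. The exponent $2$ is critical: for faster decay, unknown biases raise the required depth by a power of $\ell$.
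\end{abstract}

\section{Introduction}

The way a chromosome folds in the nucleus determines which regulatory elements can reach which genes. A prominent feature of the folding is the topologically associating domain (TAD), an interval of the genome whose positions touch each other unusually often \citep{dixon2012}. TADs contain smaller TADs, often with shared boundaries \citep{weinreb2016,an2019}. The positions of the boundaries matter, since disrupting one can misregulate genes and cause disease \citep{lupianez2015}.

Hi-C measures the folding by sequencing pairs of nearby DNA fragments \citep{lieberman2009}. The chromosome is divided into $n$ bins, and $M_{ij}$ is the number of read pairs joining bins $i$ and $j$. Two effects obscure the TADs in this matrix. Each bin has its own multiplicative bias \citep{imakaev2012}, and the counts fall with the distance $d=|i-j|$, roughly as $1/d$. Both effects are usually estimated from row and diagonal sums, which are themselves altered by the TADs.

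Many algorithms call TADs from $M$, including those of \citet{dixon2012}, \citet{levy2014}, \citet{rao2014}, \citet{weinreb2016} and \citet{an2019}. Their outputs differ considerably \citep{forcato2017}, and the theory available to judge them is limited. \citet{brault2017} prove that least squares segmentation is consistent for a fixed number of long diagonal blocks. \citet{xing2021} derive the null limit of a change point statistic for blockwise constant matrices. Our starting point is the network model of \citet{wang2019}, which accommodates nested TADs, CTCF binding sites and several cell types. Their theorem concerns one level of the hierarchy, with a fixed number of TADs of length proportional to $n$, a constant background and a suitable initial value. They leave open a growing number of TADs and a statistical comparison of TADs across cell types. None of these results says what an experiment of given depth can resolve in the presence of nesting, biases and decay.

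The network view connects this question with trees. Hierarchical block models with exchangeable nodes have known recovery thresholds \citep{dreveton2023}. \citet{fang2023} observed that in a degree-corrected hierarchical network the negative log means form a tree metric, and proved consistency of a spectral method followed by neighbor joining. The edges of a tree metric are determined by quadruples of leaves \citep{buneman1971}, and long edges can be recovered without assumptions on the short ones \citep{daskalakis2011,gronau2012}. These algorithms need accurate distances between individual leaves or between clusters found beforehand. In our setting individual counts may be almost all zero, and the smallest clusters may be unrecoverable.

In this paper we find the optimal order of sequencing depth for calling a TAD. Our contributions are the following. i) We give an exact formula for the enrichment of any interval in terms of alternating cycles of block sums. It eliminates the biases and all other TADs. ii) The formula yields an algorithm with finite sample control of false calls, and confidence intervals that can be compared across cell types. iii) The algorithm finds each TAD as soon as a single explicit read count exceeds a multiple of $\log n$, and we prove a matching lower bound. iv) For fixed fold enrichment, the same order of depth suffices when the decay is an unknown function. v) We show that this law holds for decay exponents below $2$ and fails above $2$. Guarantees stated separately for each feature have precedents in one-dimensional change point analysis \citep{verzelen2023,fryzlewicz2024}.

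Section~\ref{sec_methods} presents the model, the algorithm and the theorems. Section~\ref{sec_results} works out their consequences for sequencing depth, CTCF information and multiple cell types. We close with a discussion, and the longer proofs are in Appendix~\ref{sec_proofs}.

\section{Methods}
\label{sec_methods}

We first describe and analyze the algorithm when the shape of the decay is known. Section~\ref{subsec_decay} removes this requirement.

\subsection{Model description}

Let $n\ge4$ and write $[a,b]=\{a,\dots,b\}$. A \emph{hierarchy} $\sT$ is a family of intervals of length at least two, called TADs, any two of which are nested or disjoint. Each $D\in\sT$ has a log enrichment $\gamma_D>0$, and we set $\gamma_D=0$ for all other intervals. The matrix $M$ is symmetric. Its entries $M_{ij}$, $i<j$, are independent Poisson or Bernoulli variables with means
\begin{equation}
\Lambda_{ij}=f(|i-j|)\,Q_{ij},\qquad
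Q_{ij}=\theta_i\theta_j\exp\Big(\sum_{D\in\sT}\gamma_D\,\I\{i,j\in D\}\Big).
\label{eq_model}
\end{equation}
Here $f:[1,n]\to(0,\infty)$ is a nonincreasing decay function and the $\theta_i$ are unknown positive biases. By rescaling $f$ we may assume $\theta_i\ge1$ for all $i$, so $Q_{ij}\geq1$ and $f$ is proportional to the sequencing depth.

Two intervals are \emph{$w$-close} if their left ends differ by less than $w$ and so do their right ends. Thus $1$-close means equal. An interval of length $\ell$ is \emph{interior} if there are at least $\ell/2$ bins on each side of it. The quantity that governs our results is
\begin{equation}
R(w,\ell)=\sum_{d=1}^{\ell}\min(d,w)\,f(d).
\label{eq_R}
\end{equation}
It roughly counts the background reads that join the first $w$ bins of an interval of length $\ell$ to the rest of the interval.

\begin{remark}
The intervals $[21,50]$, $[21,49]$, $[21,30]$ and $[31,49]$ form a valid hierarchy. TADs may share boundaries, a child may be one bin shorter than its parent, and the depth may be of order $n$. Enrichments may be arbitrarily small or large. The model of \citet{wang2019}, with each TAD denser than its surroundings, is the Bernoulli case with constant $f$ and $\theta$.
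\end{remark}

\subsection{Parameter estimation}
\label{subsec_est}

Fix a candidate $D=[a,b]$ with $1<a<b<n$ and length $\ell=b-a+1$. For $p<p'<q<q'$, the model gives the four point identity
\begin{equation}
\log\frac{Q_{p'q}\,Q_{pq'}}{Q_{pq}\,Q_{p'q'}}
=\sum_{p<a'\le p'}\ \sum_{q\le b'<q'}\gamma_{[a',b']}.
\label{eq_four}
\end{equation}
The choice $(a-1,a,b,b+1)$ isolates $\gamma_D$. However, it uses four counts whose means may be of order $f(\ell)$, while $R(1,\ell)\ge\ell f(\ell)$. Enlarging the four entries to blocks mixes $\gamma_D$ with the enrichments of nearby TADs. We therefore use longer cycles, which can pass through the large counts near the diagonal. Alternating cycles are the classical device for cancelling row and column effects in a table \citep{diaconis1998}, and averaging over groups of leaves is used in phylogenetics by \citet{roch2009}. The issue here is to choose cycles that both isolate $\gamma_D$ and contain enough reads.

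\paragraph{Probes.}
Put $w_k=2^{k+1}-1$, and let $J\ge0$ be the largest integer with
\[
w_J\le\min\{(\ell+1)/3,\ a-1,\ n-b\}.
\]
The candidate has four disjoint \emph{arms} of $w_J$ bins each. The inside arms are $I=(a,a+1,\dots)$ and $I'=(b,b-1,\dots)$. The outside arms are $O=(a-1,a-2,\dots)$ and $O'=(b+1,b+2,\dots)$. For $0\le k\le J$, \emph{shell} $k$ of an arm consists of its positions $2^k,\dots,w_k$.

For an arm $A$ and $0\le p\le q\le J$, the \emph{probe} $A[p,q]$ is the vector equal to $f(2^k)/f(2^p)$ on shell $k$ for $p\le k\le q$, and zero elsewhere. In particular $A_k:=A[k,k]$ is the indicator of a shell. A \emph{link} is a pair of probes with disjoint supports, and we set
\[
N(\varphi,\psi)=\sum_{i,j}\varphi_i\psi_jQ_{ij}.
\]

\paragraph{Certificates.}
A \emph{coloring of level} $u\in[0,J]$ divides $[1,n]$ into a red set and a blue set, one of which is an interval, so that $[a-w_u,a+w_u-1]$ is red and $[b-w_u+1,b+w_u]$ is blue. If the bins are placed on a circle, the color changes exactly twice, once inside $D$ and once outside. Let $\sX_u$ be the set of these colorings.

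A \emph{certificate} for a coloring $\chi$ is a closed walk of at most $8J+4$ links,
\[
\Gamma:\quad\varphi_1\pos\varphi_2\nega\varphi_3\pos\cdots\pos\varphi_{2m}\nega\varphi_1,
\]
whose links are alternately positive ($\pos$) and negative ($\nega$), such that
\begin{enumerate}
\item[(C1)] every positive link joins an entirely red probe to an entirely blue probe;
\item[(C2)] every negative link joins a probe inside $D$ to a probe outside $D$;
\item[(C3)] exactly one positive link has both probes inside $D$.
\end{enumerate}
Probes may be repeated. Let $\sC(\chi)$ be the set of certificates. The value of $\Gamma$ is
\[
V(\Gamma)=\sum_{\text{positive links}}\log N-\sum_{\text{negative links}}\log N .
\]

\paragraph{Confidence bounds.}
Fix an error level $\alpha\in(0,1)$ and put $L=\log(n^4/\alpha)$. For each link compute
\begin{equation}
\hat N=\sum_{i,j}\frac{\varphi_i\psi_j}{f(|i-j|)}M_{ij},\qquad
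c=\max_{i,j}\frac{\varphi_i\psi_j}{f(|i-j|)},\qquad
N^{\pm}=\Big(\sqrt{\hat N}\pm\sqrt{2Lc}\Big)_+^2,
\label{eq_N}
\end{equation}
where $i,j$ range over the two supports. Let $V^-(\Gamma)$ be the value obtained with $N^-$ on positive links and $N^+$ on negative links, and let $V^+(\Gamma)$ use the opposite choice. We take $\log0=-\infty$. For a tolerance $w\in[1,\ell]$, let $u(w)$ be the largest $u\le J$ with $w_u\le w$. Define
\begin{equation}
\gamma_w^-(D)=\min_{\chi\in\sX_{u(w)}}\max_{\Gamma\in\sC(\chi)}V^-(\Gamma),\qquad
\gamma^+(D)=\Big(\min_{\chi\in\sX_0}\min_{\Gamma\in\sC(\chi)}V^+(\Gamma)\Big)_+ .
\label{eq_bounds}
\end{equation}
The algorithm \emph{reports $D$ at tolerance $w$} if $\gamma_w^-(D)>0$. Multiplying $f$ by a constant does not change \eqref{eq_bounds}, so only the shape of $f$ is used.

Only the position of the two color changes relative to the shells matters, so there are $O(J^2)$ colorings to examine. There are also $O(J^2)$ probes, and the best walk of bounded length is found by dynamic programming. Each $\hat N$ combines $O(J^2)$ rectangle sums of $M_{ij}/f(|i-j|)$, which are read from a table of cumulative sums. For each pair of shells, the maximum in $c$ is attained at the farthest pair of bins. All candidates and levels are therefore processed in $n^2(\log n)^{O(1)}$ operations.

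\subsection{Theoretical guarantees}

We first show that certificates determine the enrichments exactly.

\begin{lemma}
\label{lem_identity}
For every hierarchy, all biases and every candidate $D$:
\begin{enumerate}
\item[(i)] If $D\in\sT$, every certificate of every coloring has $V(\Gamma)\ge\gamma_D$.
\item[(ii)] If no TAD other than $D$ itself is $w_u$-close to $D$, there is $\chi\in\sX_u$ such that $V(\Gamma)\le\gamma_D$ for all $\Gamma\in\sC(\chi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q'$, $N'$ and $V'$ be computed from $\sT'=\sT\setminus\{D\}$. By (C2) and (C3), exactly one link lies inside $D$, and it is positive. Hence $V=V'+\gamma_D$.

Call a set $S$ \emph{compatible} if, for each $F\in\sT'$, either $F$ or its complement lies within $S$ or within $S^c$. For those $F$ that meet both $S$ and $S^c$, substitute in \eqref{eq_model}
\[
\I\{i,j\in F\}=\big(\I\{i\in F\}-\tfrac12\big)+\big(\I\{j\in F\}-\tfrac12\big)+\I\{i,j\notin F\},
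\]
and absorb the first two terms into the biases. If $S$ is compatible, all remaining indicators vanish on $S\times S^c$. So there is a positive vector $x$ with $Q'_{ij}\ge x_ix_j$ for all $i\ne j$, and equality on $S\times S^c$. The excess
\[
e(\varphi,\psi)=\log N'(\varphi,\psi)-\log\langle\varphi,x\rangle-\log\langle\psi,x\rangle
\]
is then nonnegative, and it is zero for links between $S$ and $S^c$. Each position in a certificate lies on one positive and one negative link, so
\begin{equation}
V'(\Gamma)=\sum_{\text{positive links}}e-\sum_{\text{negative links}}e .
\label{eq_excess}
\end{equation}

(i) If $D\in\sT$, then $S=D$ is compatible. By (C2) the second sum in \eqref{eq_excess} vanishes, so $V'\ge0$.

(ii) It suffices to find a coloring whose color classes are compatible, since (C1) then makes the first sum vanish. Put $p=a+w_u-1$ and $q=b-w_u+1>p$. Let $P$ be the smallest member of $\sT'\cup\{[1,n]\}$ containing $p$ and $q$. As no member of $\sT'$ is $w_u$-close to $D$, the interval $P$ contains $a-w_u$ or $b+w_u$.

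Let $s$ be the right end of the largest member of $\sT'$ that contains $p$ and is a proper subset of $P$, with $s=p$ if there is none. Minimality of $P$ gives $s<q$. By the choice of $s$, no member of $\sT'$ properly contained in $P$ contains both $s$ and $s+1$. Therefore $P_1=P\cap[1,s]$ and $P_2=P\setminus P_1$ are both compatible. If $a-w_u\in P$, color $P_1$ red and all other bins blue. Otherwise color $P_2$ blue and all other bins red. Either choice belongs to $\sX_u$.
\end{proof}

The hypothesis of (ii) always holds for $u=0$, and the appendix constructs a certificate for every coloring. Thus, for every candidate,
\begin{equation}
\gamma_D=\Big(\min_{\chi\in\sX_0}\max_{\Gamma\in\sC(\chi)}V(\Gamma)\Big)_+ .
\label{eq_identity}
\end{equation}
To estimate the right side accurately we need one assumption.

\begin{assumption}
\label{assump}
For some $\kappa\in[0,2)$ and all $d\le d'$, we have $1\le f(d)/f(d')\le(d'/d)^{\kappa}$.
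\end{assumption}

This allows the slope of $\log f$ against $\log d$ to vary with distance. It covers the exponents $1$ and $3/2$ of the fractal and equilibrium globule models \citep{lieberman2009}. The algorithm does not use the value of $\kappa$.

\begin{theorem}
\label{thm_main}
Suppose Assumption~\ref{assump} holds and put $\delta(w,\ell)=\{L/R(w,\ell)\}^{1/2}$. There is a constant $C$, depending only on $\kappa$, such that with probability at least $1-\alpha$ the following hold simultaneously for all candidates $D$ and all $w\in[1,\ell]$, where $\ell=|D|$.
\begin{enumerate}
\item[(a)] If $D$ is reported at tolerance $w$, then some TAD is $w$-close to $D$.
\item[(b)] If $D$ is an interior TAD and $\min(\gamma_D,1)>C\delta(w,\ell)$, then $D$ is reported at tolerance $w$.
\item[(c)] The interval $[(\gamma_1^-(D))_+,\gamma^+(D)]$ contains $\gamma_D$. If $D$ is interior and $C\delta(1,\ell)\le1$, its length is at most $C\delta(1,\ell)$.
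\end{enumerate}
\end{theorem}

For the converse, consider any method that outputs a set of intervals. Call it \emph{valid} under a distribution if, with probability at least $1-\alpha$, each interval it outputs is $w$-close to a TAD. Say that it \emph{finds} $D$ if it outputs an interval $w$-close to $D$.

\begin{theorem}
\label{thm_lower}
Let $0<\gamma\le1$, $\ell\ge4w$, $m=\lfloor n/(3\ell)\rfloor\ge2$ and $c_0=1/138$. Suppose that either
\begin{enumerate}
\item[(a)] $\gamma^2R(w,\ell)\le c_0\log m$; or
\item[(b)] $f(d)=\lambda d^{-\kappa}$ with $\kappa>2$, and $\gamma^2\lambda\ell^{2-\kappa}\le c_0\log m$.
\end{enumerate}
Then there are Poisson models $\P_0,\dots,\P_m$ with decay $f$, and interior intervals $D_1,\dots,D_m$ of length $\ell$, such that $D_k$ is a TAD of log enrichment $\gamma$ under $\P_k$, and every method valid under $\P_0$ satisfies
\[
\frac1m\sum_{k=1}^m\P_k(\text{the method finds }D_k)\le\alpha+2m^{-1/4}.
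\]
In case (a) the models have $\theta_i\equiv1$ and no nested TADs. In case (b) they have $1\le\theta_i\le e$.
\end{theorem}

The proofs are in Appendix~\ref{sec_proofs}. We make several remarks.
\begin{enumerate}
\item For fixed $\alpha$, $\gamma_D\le1$ and $4w\le\ell\le n^{1-\epsilon}$, the two theorems place the threshold for finding $D$ at
\begin{equation}
\gamma_D^2\sum_{d\le\ell}\min(d,w)f(d)\asymp\log n .
\label{eq_law}
\end{equation}
The lower bound holds without biases or nesting, so together these cost only a constant factor.
\item Theorem~\ref{thm_main} imposes no condition on the other TADs. They may be far too weak, short or closely spaced to be found themselves.
\item The exponent $2$ cannot be raised. For $f(d)=\lambda d^{-\kappa}$ with $\kappa>2$ we have $R(w,\ell)\asymp\lambda$, so Theorem~\ref{thm_lower}(b) demands $\ell^{\kappa-2}$ times the depth in \eqref{eq_law}. The biases cause this loss. If they were known, the first off-diagonal would estimate each $h_i=\sum_{F\ni i,i+1}\gamma_F$ to within $O(\sqrt{L/\lambda})$ for large $\lambda/L$. Then \eqref{eq_law} would be attained through $\gamma_{[a,b]}=(\min_{a\le i<b}h_i-\max(h_{a-1},h_b))_+$.
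\item The fraction $1/2$ in the definition of interior can be replaced by any positive constant, which then enters $C$. Some restriction at the ends is needed, because a TAD $[1,b]$ and a TAD $[b+1,n]$ give the same means after a change of biases.
\end{enumerate}

\subsection{Unknown distance decay}
\label{subsec_decay}

We now construct a confidence band for the shape of $f$ from the same matrix. The idea is that two suitably staggered windows cannot both contain the corner of a TAD, since the two TADs would overlap without being nested. Put $g=\log f$ and
\[
G(d,t)=g(d+t)-g(d),\qquad H(d,t)=g(d-t)-2g(d)+g(d+t).
\]

\paragraph{Second differences.}
Let $1\le h\le t$ and $4t-2\le d\le n/3$. For $i\in\{1,t+h\}$ put $U=[i,i+h-1]$ and
\[
\rho_i=\log\frac{\Lambda(U+t,U+d)\,\Lambda(U,U+d+t)}{\Lambda(U,U+d)\,\Lambda(U+t,U+d+t)},
\]
where $\Lambda(\cdot,\cdot)$ is the sum over a rectangle. Lemma~\ref{lem_band} shows that
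\begin{equation}
|\min(\rho_1,\rho_{t+h})-H(d,t)|\le16(h-1)/d .
\label{eq_curv}
\end{equation}
Bound the mean of each rectangle by $(\sqrt X\pm\sqrt{2L})_+^2$, where $X$ is its count. With \eqref{eq_curv} this gives an interval for $H(d,t)$. Intersect these intervals over all powers of two $h\le t$, and with $[-4t/d,4t/d]$.

\paragraph{First differences.}
Let $d\ge3t-2$ and $d+t\le n$. If $d+4t>n/3$, use the interval $[-2t/d,0]$ for $G(d,t)$. Otherwise obtain an interval recursively from the identity
\begin{equation}
2G(d,t)=G(d+3t,2t)-2\sum_{k=1}^3H(d+kt,t)-H(d+4t,t).
\label{eq_rec}
\end{equation}

\paragraph{The band.}
For a candidate of length $\ell$, let $d^*$ be the smaller of $n$ and the least power of two that is at least $2\ell$. Its links use $f$ only at arguments $d\le d^*$. Given such a $d$, set $d_0=d$, $t_i=\min(\lceil d_i/3\rceil,d^*-d_i)$ and $d_{i+1}=d_i+t_i$, until $d^*$ is reached. Adding the intervals for the $G(d_i,t_i)$ gives an interval for $\log\{f(d^*)/f(d)\}$.

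We may use $f/f(d^*)$ in place of $f$ in \eqref{eq_N}. The band gives lower and upper bounds for each coefficient $\varphi_i\psi_j/f(|i-j|)$, where the weight on the first shell of a probe is exactly $1$. Compute $\hat N$ with the lower bounds for $N^-$ and with the upper bounds for $N^+$. In both, compute $c$ from the upper bounds at the farthest pairs. There are $O(\log n)$ values of $d^*$, so the running time remains $n^2(\log n)^{O(1)}$. The only inputs are now $M$ and $\alpha$.

\begin{theorem}
\label{thm_unknown}
For this algorithm, Theorem~\ref{thm_main} holds with
\[
\delta(w,\ell)=\Big\{\frac{L}{R(w,\ell)}\Big\}^{1/4}+\frac{\ell\log\ell}{n}.
\]
\end{theorem}

If $\gamma_D$ is bounded away from zero and $\ell=o(n/\log n)$, it again suffices that $R(w,\ell)$ be a large multiple of $L$.

\section{Results}
\label{sec_results}

We describe what the theorems imply for one experiment and then for analyses that use additional data. Throughout, $\alpha$ is fixed and the TADs in question are interior.

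\subsection{Depth and resolution}

\subsubsection*{Power law decay}
Table~\ref{tab} evaluates \eqref{eq_law} for $f(d)=\lambda d^{-\kappa}$. When $\kappa<1$, longer TADs have sharper boundaries. When $1<\kappa<2$, length does not help: boundaries are located to within a constant multiple of $1+\{\log n/(\gamma^2\lambda)\}^{1/(2-\kappa)}$ bins, which is also the order of the shortest TAD that can be found. For example, refining the resolution by a large factor $r$ takes on the order of $r$ times the reads if $\kappa<1$, and $r^2$ times the reads if $\kappa=3/2$.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline\hline
Exponent & $R(w,\ell)$ & Depth for $w=1$ & Depth for $w\asymp\ell$\\
\hline
$0\le\kappa<1$ & $\lambda w\ell^{1-\kappa}$ & $\ell^{\kappa-1}$ & $\ell^{\kappa-2}$\\
$\kappa=1$ & $\lambda w\log(e\ell/w)$ & $1/\log\ell$ & $\ell^{-1}$\\
$1<\kappa<2$ & $\lambda w^{2-\kappa}$ & $1$ & $\ell^{\kappa-2}$\\
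$\kappa>2$ & $\lambda$ & at least $\ell^{\kappa-2}$ & at least $\ell^{\kappa-2}$\\
\hline
\end{tabular}
\caption{Order of $R$ and of the minimax depth $\lambda$, in units of $\gamma^{-2}\log n$, for known decay, $\gamma\le1$ and $4w\le\ell\le n^{1-\epsilon}$. For fixed $\gamma$ the same orders hold with unknown decay.}
\label{tab}
\end{table}

\subsubsection*{Recovering the whole hierarchy}
If every TAD satisfies condition (b) of Theorem~\ref{thm_main} with $w=1$, the reported set equals $\sT$ with probability at least $1-\alpha$. In the model of \citet{wang2019} with fixed edge probabilities, lengths of order $\log n$ suffice, so the number of TADs may be of order $n/\log n$. For power law decay with $1<\kappa<2$, bounded biases, and enrichments bounded below with bounded sums along nested chains, $O(n\log n)$ reads in total recover every boundary exactly.

\subsection{Additional data}

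\subsubsection*{CTCF information}
Suppose all TAD boundaries are known to lie among sites that are at least $w$ bins apart, and restrict the candidates accordingly. Two $w$-close candidates are then equal, so a report at tolerance $w$ is exact. The requirement for exact recovery therefore involves $R(w,\ell)$ in place of $R(1,\ell)$. The required depth falls by a factor of order $w$ when $\kappa<1$, and of order $w^{2-\kappa}$ when $1<\kappa<2$.

\subsubsection*{Conserved and cell-type specific TADs}
Given $s$ cell types, run the algorithm on each at level $\alpha/s$. Each may have its own hierarchy, biases, decay and depth. With probability at least $1-\alpha$, every interval reported at tolerance $1$ in all cell types is a conserved TAD, and disjoint confidence intervals occur only where enrichments differ. On the same event, the intervals for $D$ in two cell types are disjoint whenever its log enrichments differ by more than $C(\delta_1+\delta_2)$. Here $\delta_1,\delta_2\le1/C$ are the two values of $\delta(1,\ell)$. This gives a comparison across cell types with error control and without overlap cutoffs.

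\section{Discussion}

The read count $R(w,\ell)$ determines, in the minimax sense and up to constants, whether a TAD can be located to within $w$ bins. Neither an estimate of the biases nor a reconstruction of the surrounding hierarchy is needed. The exponent $2$ has a simple origin. A certificate carries information from the boundary to the scale of the whole TAD through blocks of doubling size. A block of side $d$ at distance $d$ has about $d^2f(d)$ background reads, and for a power law these counts grow exactly when $\kappa<2$.

Several questions remain. Our constants are not sharp, and we have not evaluated the algorithm on data. With unknown decay, the required depth grows as $\gamma^{-4}$ when $\gamma\to0$, against $\gamma^{-2}$ in the lower bound, and we have not closed this gap. We do not treat the boundary case $\kappa=2$. The power guarantee is stated in terms of the least visible bins, although the confidence bounds use the observed counts. Finally, the model omits overdispersion, loops and compartments, and the error control is proved only within the model.

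\appendix
\section{Proofs}
\label{sec_proofs}

We write $x\lesssim y$ if $x\le Cy$ for a constant depending only on $\kappa$. The \emph{strength} of a link is
\[
\tau=\|\varphi\|_1\|\psi\|_1/c .
\]
Since $Q_{ij}\ge1$, we have $N/c\ge\tau$. The \emph{scale} of a link is the smallest argument of $f$ needed for its coefficients. That is, it is the minimum of the distance between the two supports and of $2^p$ for each of its probes $A[p,q]$ with $q>p$.

\begin{lemma}
\label{lem_conc}
There is an event $\Omega$ of probability at least $1-\alpha$ on which $|\sqrt{\hat N}-\sqrt N|\le\sqrt{2Lc}$ for all links of all candidates, computed with the true $f$, and $|\sqrt X-\sqrt{\E X}|\le\sqrt{2L}$ for all rectangle counts $X$ in Section~\ref{subsec_decay}.
\end{lemma}

\begin{proof}
Let $X=\sum_{i<j}a_{ij}M_{ij}$ with fixed $a_{ij}\in[0,1]$ and mean $\mu$. By convexity $e^{ta}-1\le a(e^t-1)$, so $\E e^{tX}\le\exp\{\mu(e^t-1)\}$ for all real $t$, in both the Poisson and the Bernoulli case. The usual Chernoff bounds \citep[Chapter~2]{boucheron2013} give
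\[
\mu-\sqrt{2\mu L}\le X\le\mu+\sqrt{2\mu L}+L/3
\]
with probability at least $1-2e^{-L}$. These inequalities imply $|\sqrt X-\sqrt\mu|\le\sqrt{2L}$. Apply this to each $\hat N/c$ and each rectangle count. A candidate has $2(J+1)(J+2)\le4w_J\le n$ probes, so there are at most $n^4/4$ links in all. There are at most $n^3$ square rectangles. The total failure probability is at most $\alpha(1/2+2/n)\le\alpha$.
\end{proof}

The next lemma is the main step. It shows that no placement of the two color changes can deprive us of an accurate certificate.

\begin{lemma}
\label{lem_cert}
Suppose Assumption~\ref{assump} holds, $D$ is interior and $w\in[1,\ell]$. Every coloring of level $u=u(w)$ has a certificate whose links have strengths $\tau_i$ and scales $d_i$ with
\[
\sum_i\tau_i^{-1/2}\lesssim R(w,\ell)^{-1/2},\qquad
\sum_i\{d_i^2f(d_i)\}^{-1/4}\lesssim R(w,\ell)^{-1/4}.
\]
\end{lemma}

\begin{proof}
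\emph{Step 1: dyadic sums.} Put
\[
K=\max(J-2,u),\qquad\nu_k=4^kf(2^k),\qquad
\sigma[p,q]=\sum_{k=p}^q2^kf(2^k),\qquad W=2^u\sigma[u,K].
\]
By Assumption~\ref{assump}, $d^2f(d)$ is increasing and
\begin{equation}
\nu_{k+1}\ge2^{2-\kappa}\nu_k,\qquad\sigma[p+2,q+2]\ge\sigma[p,q]/4 .
\label{eq_growth}
\end{equation}
Since $D$ is interior, $\ell\lesssim2^J\lesssim2^K$ and $w\lesssim2^u$. Group the terms of \eqref{eq_R} dyadically. There are boundedly many groups above level $K$, and each is $\lesssim2^u2^Kf(2^K)$. Hence
\[
R(w,\ell)\lesssim\sum_{k\le u}\nu_k+2^u\sigma[u,K]\lesssim\nu_u+W\le2W .
\]
It therefore suffices to prove the lemma with $W$ in place of $R(w,\ell)$.

Call $r\in[u,K]$ \emph{large} if $\sigma[u,r]\ge\sigma[u,K]/2$. In particular $K$ is large. For large $r$, let $z(r)\in[u,r]$ be the least $z$ with $\sigma[u,z]\ge\sigma[u,r]/2$. By minimality, $\sigma[z(r),r]\ge\sigma[u,r]/2$ as well. Together with \eqref{eq_growth}, this gives
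\begin{equation}
2^u\sigma[z(r),r]\ge W/4,\qquad
\nu_{z(r)}\gtrsim\sum_{k\le z(r)}\nu_k\ge2^u\sigma[u,z(r)]\ge W/4 .
\label{eq_median}
\end{equation}

\emph{Step 2: two kinds of links.} A \emph{block link of order $k$} joins two single shells with levels in $[k,k+3]$, in one of three positions: on the two arms at one end of $D$; on one arm, with levels differing by $2$; or at different ends, with $k=K$. In each position all distances are at least $2^k$ and $\lesssim2^k$. For the third we use $\ell\lesssim2^K$, and that the two inside arms are at distance $\ell+1-2w_J\ge w_J$. So a block link of order $k$ has strength $\gtrsim\nu_k$ and scale at least $2^k$.

A \emph{tail link} joins a single shell of level $k$ to a probe on shells $p,\dots,q$ at the same end, with $p\ge k-2$. If both are on one arm we require $p\ge k+2$. Its scale is at least $2^p$. A bin in shell $s$ of the second probe is within distance $2^{k+1}+2^{s+1}\le10\cdot2^s$ of every bin of the first. Hence $c\le100/f(2^p)$. The two probes have masses $2^k$ and $\sigma[p,q]/f(2^p)$, so the strength is at least $2^k\sigma[p,q]/100$.

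\emph{Step 3: a ladder around a color change.} The \emph{native} color is red for $I$ and $O$, and blue for $I'$ and $O'$. Call an arm \emph{broken} if its shells $0,\dots,K$ are not entirely native. There is one color change inside $D$ and one outside, so at most one inside arm and at most one outside arm are broken. If an arm is broken, then $K=J-2>u$. Its \emph{index} is the largest $j$ such that shells $0,\dots,j$ are entirely native. We have $u\le j<K$, and shells $j+2,\dots,K+2$ are entirely of the other color.

Let $A$ be a broken arm of index $j$, and let $B$ be the other arm at the same end. Suppose $r\ge j$ is large and shells $0,\dots,r$ of $B$ are native. Put $y=\max(j,z(r))$ and consider the two walks
\begin{align*}
&A_j\pos A[y+2,r+2]\nega B_y\pos A_{y+2}\nega B_{y+1}\pos A_{y+3}\nega\cdots\nega B_r\pos A_{r+2},\\
&A_j\nega B[y,r]\pos A_{y+2}\nega B_y\pos A_{y+3}\nega B_{y+1}\pos\cdots\pos A_{r+2}\nega B_r .
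\end{align*}
Follow the first backwards and then the second forwards. This gives an alternating walk, the \emph{ladder} $A_{r+2}\Rightarrow B_r$, which starts with a positive link and ends with a negative one. It has $4(r-y)+6\le4J-2$ links. The probe $A_j$ and the probes on $B$ are native, while the remaining probes on $A$ have the other color. So the ladder satisfies (C1) and (C2). Exactly one of its links has both probes on $A$, that link is positive, and no link has both probes on $B$.

The first two links of each displayed walk are tail links. By Step 2 and \eqref{eq_growth}, they have scale at least $2^y$ and strength $\gtrsim2^j\sigma[y,r]$. If $y=z(r)$, this is $\gtrsim W$ by \eqref{eq_median}. Otherwise $y=j>z(r)$, and it is at least $\nu_j\ge\nu_{z(r)}\gtrsim W$. The other links are block links of orders $k\in[y,r]$, with at most four of each order. Since $\nu_y\gtrsim W$ and $\nu_k$ grows geometrically, the ladder contributes $\lesssim W^{-1/2}$ and $\lesssim W^{-1/4}$ to the two sums in the lemma.

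\emph{Step 4: closing the cycle.} Each cycle below has exactly one positive link inside $D$ and exactly one outside. The constructions and the estimates are thus unchanged if we exchange inside with outside, or left with right. Up to these symmetries there are five cases.
\begin{enumerate}
\item No arm is broken. Use $I_K\pos I'_K\nega O'_K\pos O_K\nega I_K$.
\item Only $I$ is broken. With $r=K$, use $I_{K+2}\Rightarrow O_K\pos O'_K\nega I_{K+2}$.
\item $I$ and $O'$ are broken. With $r=K$ in both ladders, use
\[
I_{K+2}\Rightarrow O_K\pos I'_K\Leftarrow O'_{K+2}\nega I_{K+2},
\]
where the second ladder is traversed backwards.
\item $I$ and $O$ are broken with indices $j\le j'$, and $j'$ is large. With $r=j'$, use
\[
I_{j'+2}\Rightarrow O_{j'}\pos O_{j'+2}\nega I_{j'+2}.
\]
\item $I$ and $O$ are broken with indices $j\le j'$, and $j'$ is not large. Then $z=z(K)>j'$. Use
\[
I_j\pos I[z+2,K+2]\nega O_{j'}\pos O[z+2,K+2]\nega I_j .
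\]
\end{enumerate}
Each is an alternating closed walk of at most $8J+4$ links satisfying (C1)--(C3). In cases 1--4, there are at most four links outside the ladders. They are block links whose order $r$ is large, and $\nu_r\ge\nu_{z(r)}\gtrsim W$. In case 5, all four links are tail links of scale at least $2^z$ and strength $\gtrsim2^u\sigma[z,K]$, and \eqref{eq_median} applies. This proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
On $\Omega$ we have $N^-\le N\le N^+$ for every link, and so $V^-\le V\le V^+$ for every certificate.

If no TAD is $w$-close to $D$, then $\gamma_D=0$, and Lemma~\ref{lem_identity}(ii) gives $\gamma_w^-(D)\le0$. This proves (a). The same lemma with $u=0$ gives $\gamma_1^-(D)\le\gamma_D$. Lemma~\ref{lem_identity}(i) gives $\gamma_D\le\gamma^+(D)$ for $D\in\sT$, and this inequality is trivial otherwise. This proves the coverage in (c).

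Now let $D$ be interior and $C\delta\le1$, where $\delta=\delta(w,\ell)$. For each coloring $\chi\in\sX_{u(w)}$, take the certificate $\Gamma_\chi$ of Lemma~\ref{lem_cert}. Each of its links has $\tau\gtrsim R(w,\ell)$, so $\tau\ge32L$ if $C$ is large. On $\Omega$, the ratios $\sqrt{N^\pm/N}$ are within $2\sqrt{2L/\tau}\le1/2$ of one. Hence $\log(N^+/N^-)\lesssim\sqrt{L/\tau}$. Summing over the links,
\begin{equation}
V^+(\Gamma_\chi)-V^-(\Gamma_\chi)\le C\delta .
\label{eq_width}
\end{equation}
If $D\in\sT$, then $V^+(\Gamma_\chi)\ge\gamma_D$ for every $\chi$. Thus $\gamma_w^-(D)\ge\gamma_D-C\delta$, which proves (b). Finally, for $w=1$, let $\chi$ attain the minimum defining $\gamma_1^-(D)$. Then $V^+(\Gamma_\chi)\le\gamma_1^-(D)+C\delta$, and taking positive parts completes (c).
\end{proof}

We turn to unknown decay. Put $\eta(d)=\{L/(d^2f(d))\}^{1/4}$, a decreasing function of $d$.

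\begin{lemma}
\label{lem_band}
Under Assumption~\ref{assump}, inequality \eqref{eq_curv} holds. On $\Omega$, the interval constructed for $\log\{f(d^*)/f(d)\}$ contains it and has length $\lesssim\eta(d)+d^*/n$.
\end{lemma}

\begin{proof}
Assumption~\ref{assump} gives
\begin{equation}
-2t/d\le G(d,t)\le0 .
\label{eq_apriori}
\end{equation}
For $d\ge4t-2$ we have $t\le d/2$, so $|H(d,t)|=|G(d,t)-G(d-t,t)|\le4t/d$.

Put $s=t+h-1$, so that $s\le d/2$. The rectangles lie above the diagonal and use indices at most $2d+1\le n$. All their distances lie in $[d/2,3d/2]$. Within a rectangle they differ from the central value, $d-t$, $d$ or $d+t$, by at most $h-1$. By \eqref{eq_apriori}, $g$ differs from its central value by at most $4(h-1)/d$. Therefore
\[
|\rho_i-H(d,t)-\rho_i^Q|\le16(h-1)/d,
\]
where $\rho_i^Q$ is defined like $\rho_i$ with $Q$ in place of $\Lambda$. Expand the two products in $\rho_i^Q$ and compare them term by term using \eqref{eq_four}. This shows $\rho_i^Q\ge0$, with equality unless some TAD has left end in $[i+1,i+s]$ and right end in $[i+d,i+d+s-1]$. If there were such TADs $[a_1,b_1]$ for $i=1$ and $[a_2,b_2]$ for $i=1+s$, then
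\[
a_1<a_2\le1+2s\le1+d\le b_1<b_2 ,
\]
and they would be neither nested nor disjoint. So $\min(\rho_1^Q,\rho_{1+s}^Q)=0$, which proves \eqref{eq_curv}.

Identity \eqref{eq_rec} follows from $G(d+3t,2t)=G(d+3t,t)+G(d+4t,t)$ and $G(d+kt,t)-G(d+(k-1)t,t)=H(d+kt,t)$. The condition $d\ge3t-2$ puts each of its $H$ terms in the permitted range, and is inherited by the pair $(d+3t,2t)$. Thus on $\Omega$ every interval in the construction contains its target.

We next show that the interval for $H(d,t)$ has length at most $C_1\eta$, where $\eta=\eta(d)$ and $C_1$ is absolute. If $t\le\eta d$ or $\eta\ge1/20$, this follows from the intersection with $[-4t/d,4t/d]$. Otherwise let $h$ be the largest power of two not exceeding $\max(1,\eta d)$. Then $h\le t$, $h\ge\eta d/2$ and $h-1\le\eta d$. Each rectangle has mean at least $\frac49h^2f(d)\ge L/(9\eta^2)\ge32L$. On $\Omega$, the interval for its logarithm has length $O(\eta)$, and the error in \eqref{eq_curv} is at most $16\eta$.

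It follows that the interval for $G(d,t)$ has length at most $7C_1\eta(d)+30t/n$. Indeed, if $d+4t>n/3$, then $5d>n/3$ because $t\le d$, so the length $2t/d$ is at most $30t/n$. Otherwise, \eqref{eq_rec} and induction on the depth of the recursion bound the length by
\[
\tfrac12\{7C_1\eta(d)+60t/n\}+\tfrac72C_1\eta(d)=7C_1\eta(d)+30t/n .
\]
Finally, the starting points of the steps from $d$ to $d^*$ satisfy $d_i\ge(4/3)^id$. Hence $\eta(d_i)\le(4/3)^{-i(2-\kappa)/4}\eta(d)$. Since $\sum_it_i\le d^*$, summing over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_unknown}]
Replacing $f$ by $f/f(d^*)$ multiplies $N$, $\hat N$ and $c$ by the same constant. It leaves $N/c$ and all certificate values unchanged. On $\Omega$, the bounds on the coefficients hold by Lemma~\ref{lem_band}. Since $M_{ij}\ge0$, the new interval $[N^-,N^+]$ contains the one computed with the true decay. This is a deterministic comparison on $\Omega$, so using the same data for the band causes no difficulty. Statement (a) and the coverage in (c) follow as before.

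Let $D$ be interior and $C\delta\le1$. Consider a link of $\Gamma_\chi$ with strength $\tau$ and scale $d$. Each of its coefficients is a product of at most five values of $f^{\pm1}$, with arguments in $[d,d^*]$, and $d^*\le4\ell$. By Lemma~\ref{lem_band}, the bounds on $\hat N$ and $c$ are within a factor $\exp\{C_2(\eta(d)+\ell/n)\}$ of their values under the true decay, with $C_2$ depending only on $\kappa$. By Lemma~\ref{lem_cert}, the quantities $\sqrt{L/\tau}$, $\eta(d)$ and $\ell/n$ are all $\lesssim\delta$, so they are small when $C$ is large. Hence
\[
\log(N^+/N^-)\lesssim\sqrt{L/\tau}+\eta(d)+\ell/n .
\]
Sum over the at most $8J+4\lesssim\log\ell$ links and apply Lemma~\ref{lem_cert}. This gives \eqref{eq_width} with the new $\delta$, and the rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
We use the second moment method \citep{ingster2003}. Divide the first $3\ell m$ bins into $m$ consecutive blocks, and divide block $k$ into consecutive thirds $X_k,D_k,Y_k$. All TADs below have log enrichment $\gamma$. Let $\Lambda^k$ be the mean matrix under $\P_k$ and $\bar\P=m^{-1}\sum_{k=1}^m\P_k$. For Poisson models,
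\[
\chi^2(\bar\P,\P_0)=\frac1{m^2}\sum_{k,l=1}^m(e^{\xi_{kl}}-1),\qquad
\xi_{kl}=\sum_{i<j}\frac{(\Lambda^k_{ij}-\Lambda^0_{ij})(\Lambda^l_{ij}-\Lambda^0_{ij})}{\Lambda^0_{ij}} .
\]
We will use $(e^{\pm\gamma}-1)^2\le3\gamma^2$.

In case (a), take $\theta_i\equiv1$. Under $\P_0$, each $D_k$ is divided into two TADs, its first $2w$ bins and the remainder. Under $\P_k$, the two pieces of $D_k$ are replaced by $D_k$. Only pairs joining these two pieces change their mean, from $f(j-i)$ to $e^\gamma f(j-i)$. At most $\min(d,2w)$ of these pairs are at distance $d$. Hence $\xi_{kk}\le\xi:=6\gamma^2R(w,\ell)$, and $\xi_{kl}=0$ for $k\ne l$.

In case (b), the TADs under $\P_0$ are all the $X_k$ and $Y_k$. Under $\P_k$, replace $X_k$ and $Y_k$ by $D_k$ and $X_k\cup D_k\cup Y_k$. In each model take $\theta_i=\exp(\gamma-\gamma n_i/2)$, where $n_i\le2$ is the number of TADs containing $i$. Then
\[
\Lambda_{ij}=e^{2\gamma}f(j-i)\exp(-\gamma s_{ij}/2)\le e^2f(j-i),
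\]
where $s_{ij}$ counts the TADs containing exactly one of $i$ and $j$. Passing from $\P_0$ to $\P_k$ changes $s_{ij}$ only on $X_k\times Y_k$ and on pairs joining $D_k$ to bins outside block $k$. There the mean changes by a factor $e^{\pm\gamma}$. The sum of $f$ over these pairs is at most
\[
\lambda\ell^{2-\kappa}+2\ell\sum_{d>\ell}\lambda d^{-\kappa}\le3\lambda\ell^{2-\kappa}.
\]
As $3e^2\le23$, we obtain $\xi_{kk}\le\xi:=69\gamma^2\lambda\ell^{2-\kappa}$. For $k\ne l$, only the $\ell^2$ pairs joining $D_k$ to $D_l$ change under both $\P_k$ and $\P_l$. They are at distance at least $\ell|k-l|$, so $\xi_{kl}\le\xi/|k-l|^2$.

In both cases $\xi\le\frac12\log m$. Convexity gives $e^{\xi/r^2}-1\le(e^\xi-1)/r^2$ for $r\ge1$, and therefore
\[
\chi^2(\bar\P,\P_0)\le(1+\pi^2/3)e^\xi/m\le5m^{-1/2}.
\]
The total variation distance between $\bar\P$ and $\P_0$ is thus at most $2m^{-1/4}$.

Under $\P_0$, every TAD differs from every $D_k$ by at least $2w$ at one of its ends. So no interval is $w$-close both to a TAD and to some $D_k$. For a valid method, the event $\mathcal A$ that it finds some $D_k$ therefore has $\P_0(\mathcal A)\le\alpha$. The average in the theorem is at most $\bar\P(\mathcal A)\le\alpha+2m^{-1/4}$.
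\end{proof}

\end{document}
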